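# Learning Not To Be Exploited: A Short Proof for the Satisficing Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is willing to cooperate needs protection against agents that are not. Stimpson and Goodrich (2003) proved such a guarantee for a satisficing agent in their multi-agent social dilemma: if all other agents always defect and the initial aspiration is at least the Nash payoff, then a suitable learning rate makes the agent learn the Nash action with probability at least $1-\epsilon$. Their proof estimates the length of a random time window. We give a self-contained proof that needs no window. The contribution that the agent finally learns is at most a small multiple of the number of concessions it makes, and the expected number of concessions is bounded because the probabilities of disjoint events sum to at most one. Under the same assumptions, we also recover the original exponential error bound and obtain a bound on the expected loss that does not depend on the number of actions.

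## 1. Introduction

In a repeated social dilemma, an agent that lowers its expectations until it is content may become content with being exploited. The main theorem of (Stimpson & Goodrich, 2003), their Theorem 6.1, says that a satisficing agent facing constant defection is unlikely to do so, provided that its aspiration starts at or above the Nash payoff and relaxes slowly enough.

In this paper, we prove that theorem by bounding a single expectation. Suppose that the agent can contribute $0,1,\ldots,M$ units and has learning rate $\lambda\in(0,1)$. Under the theorem's hypotheses, we show that its contribution converges to a limit $u^*$ with

$$E[u^*]\le(1-\lambda)M(M+1).$$

Since $u^*$ is a nonnegative integer and the Nash action is $0$, the theorem follows. We first recall the game and the algorithm, then give the proof, and finish with two quantitative refinements.

## 2. Related Literature

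Satisficing is due to Simon; see (Simon, 1996). The algorithm studied here descends from (Karandikar et al., 1998). Other aspiration rules are analyzed in (Gilboa & Schmeidler, 1996; Bendor et al., 2009), and (Chasparis et al., 2013) treat a perturbed rule in coordination games.

The closest work is (Stimpson & Goodrich, 2003), which contains the only earlier proof of the theorem that we know. That proof considers the time $t_0$ at which the aspiration falls below the best reward and the time $t_1$ at which it falls below the second best. It uses the estimate

$$t_1-t_0\ge\log_\lambda\frac{M-1}{M}-1,$$

whose derivation is deferred to the thesis (Stimpson, 2002), which we have not consulted. A lemma inverts this estimate to make the window long. The proof then bounds the probability of missing the Nash action throughout the window and solves for the window length required.

We take three observations from that paper: satisfaction against defectors is permanent, the monotone behavior of the aspiration forces convergence, and each random draw finds the Nash action with probability $1/(M+1)$. Our other devices are also standard. Counting visits by asking which one is last is the last-exit argument of Markov chain theory. Bounds on aspiration movement that are linear in the step size appear in (Chasparis et al., 2013), and Markov's inequality is applied to the total movement of a different random search in (Huang & Zhang, 2026). Our contribution is to combine these devices so that the window is unnecessary. No result from these papers is assumed below.

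## 3. The Social Dilemma

The *multi-agent social dilemma* (MASD) has $N\ge2$ agents, an integer $M\ge1$, and a parameter $k$ with $1/N<k<1$. In each round, agent $i$ contributes $u_i\in\{0,\ldots,M\}$ to a group goal. If the other agents contribute $u_{-i}$ in total, it receives

$$R_i(u_i,u_{-i})=\frac{(1-kN)u_i+u_{-i}}{NM(1-k)}.$$

Contributing $0$ is strictly dominant, so universal defection is the unique Nash equilibrium. Against defectors, the reward for contributing $u$ is

$$R_i(u,0)=-cu,\qquad c=\frac{kN-1}{NM(1-k)}>0.$$

## 4. The Satisficing Algorithm

We follow one agent and suppress its index. It has a learning rate $\lambda\in(0,1)$, an initial aspiration $\alpha(0)$, and an arbitrary initial action $u(0)$. In round $t$ it plays $u(t)$ and receives a reward $R(t)$. It then updates as follows.

1. If $R(t)\ge\alpha(t)$, the agent is *satisfied* and $u(t+1)=u(t)$. Otherwise $u(t+1)$ is drawn uniformly from $\{0,\ldots,M\}$, independently of the past.
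2. The aspiration becomes $\alpha(t+1)=\lambda\alpha(t)+(1-\lambda)R(t)$.

Against defectors, it is convenient to measure aspiration in units of contribution. Call $x(t)=-\alpha(t)/c$ the agent's *tolerance*. The agent is satisfied exactly when $u(t)\le x(t)$, and

$$x(t+1)=\lambda x(t)+(1-\lambda)u(t).\tag{1}$$

The condition $\alpha(0)\ge R_i(0,0)$ becomes $x(0)\le0$.

## 5. Satisficing Against Defectors

Throughout this section, $u_{-i}=0$ in every round and $\alpha(0)\ge R_i(0,0)$.

### 5.1 The Idea of the Proof

In the limit, the agent contributes exactly what it tolerates. Say that it makes a *concession* whenever its tolerance rises to a positive value. Each concession adds at most $(1-\lambda)M$ to the positive part of the tolerance. Each is also followed by a random draw, and a draw of $0$ ends all concessions. The agent therefore makes at most $M+1$ concessions on average, however small we make them.

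### 5.2 Theorem

**Lemma 5.1** *The tolerance increases only in rounds in which the agent is unsatisfied, and a satisfied agent stays satisfied. On every run, $x(t)$ and $u(t)$ converge to a common limit $u^*\in\{0,\ldots,M\}$.*

**Proof.** By (1), $x(t+1)$ lies between $x(t)$ and $u(t)$. Thus $x$ increases in an unsatisfied round, while in a satisfied round $u(t+1)=u(t)\le x(t+1)\le x(t)$. This proves the first sentence and shows that $x$ is eventually monotone. Since $x$ stays in $[x(0),M]$, it converges. The integers $u(t)=\frac{x(t+1)-\lambda x(t)}{1-\lambda}$ then converge to the same limit. ∎

The agent thus plays $u^*$ from some round on. It *learns the Nash equilibrium* when $u^*=0$.

**Theorem 5.1** *In an MASD with parameters $(N,M,k)$, let a satisficing agent with $\alpha(0)\ge R_i(0,0)$ face $u_{-i}=0$ in every round. For every initial action and every $\lambda\in(0,1)$,*

$$P[u^*\ne0]\le E[u^*]\le(1-\lambda)M(M+1).$$

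*In particular, for $0<\epsilon<1$, the agent learns the Nash equilibrium with probability at least $1-\epsilon$ whenever $1-\frac{\epsilon}{M(M+1)}\le\lambda<1$.*

**Proof.** Put $y(t)=\max\{x(t),0\}$, and let $C_t$ be the event $y(t+1)>y(t)$, a concession in round $t$. The sequence $y$ starts at $0$, tends to $u^*$, and by (1) rises by at most $(1-\lambda)M$ in a round. Hence

$$u^*\le(1-\lambda)M\sum_{t\ge0}\mathbf 1_{C_t}.$$

The event $C_t$ is determined by the play through round $t$. On $C_t$ we have $x(t+1)>x(t)$, so the agent is unsatisfied and $u(t+1)$ is a fresh draw. The event $D_t=C_t\cap\{u(t+1)=0\}$ therefore has probability $P[C_t]/(M+1)$.

On $D_t$ we have $u(t+1)=0<x(t+1)$, so the agent is satisfied from round $t+1$ on and never concedes again. The events $D_t$ are therefore disjoint, and

$$P[u^*\neq0]\le E[u^*]\le(1-\lambda)M\sum_{t\ge0}P[C_t]=(1-\lambda)M(M+1)\sum_{t\ge0}P[D_t]\le(1-\lambda)M(M+1).\qquad∎$$

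### 5.3 Error Rate and Graceful Degradation

The proof of the main theorem is complete, and it uses nothing in this subsection. Its error bound is linear in $1-\lambda$, whereas the window argument gives an exponentially small error. Counting concessions also gives that rate once we track the fastest possible movement of the aspiration, as Stimpson and Goodrich do.

**Corollary 5.1** *Under the hypotheses of Theorem 5.1, $P[u^*\ne0]=0$ if $M=1$. If $M\ge2$, then*

$$P[u^*\ne0]\le\Big(\frac{M}{M+1}\Big)^{L},\qquad L=\log_\lambda\frac{M-1}{M}.$$

**Proof.** Let $K$ be the number of concessions. We showed that $E[K]\le M+1$, so $K$ is almost surely finite. By (1), $M-y(t+1)\ge\lambda(M-y(t))$, and $M-y$ decreases only at concessions. Hence $M-u^*\ge\lambda^KM>0$ almost surely. This settles $M=1$, and for $M\ge2$ it shows that $u^*\ge1$ requires $K\ge L$.

Let $B_j$ be the event that at least $j$ concessions occur and none of the first $j$ is followed by a draw of $0$. Splitting according to the round of the $j$th concession gives $P[B_j]\le\frac{M}{M+1}P[B_{j-1}]$. Since $u^*\ge1$ implies $B_{\lceil L\rceil}$, the bound follows. ∎

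Stimpson and Goodrich also argue, informally and from simulations, that performance degrades gracefully as $M$ grows. Measuring concessions from a higher threshold proves a statement of this kind.

**Corollary 5.2** *Under the hypotheses of Theorem 5.1, $E[u^*]/M\le\sqrt{8(1-\lambda)}$. Consequently, for every $M$, the limiting reward satisfies*

$$E[R_i(u^*,0)]\ge-\frac{kN-1}{N(1-k)}\sqrt{8(1-\lambda)}.$$

**Proof.** Fix $b\in\{0,\ldots,M\}$, and repeat the proof of Theorem 5.1 with $y(t)=\max\{x(t),b\}$ and $D_t=C_t\cap\{u(t+1)\le b\}$. Now $y$ starts at $b$, has a limit of at least $u^*$, and still rises by at most $(1-\lambda)M$ in a round. On $D_t$ we have $u(t+1)\le b<x(t+1)$, so these events are again disjoint. Also $P[D_t]=\frac{b+1}{M+1}P[C_t]$. Therefore

$$E[u^*]\le b+\frac{s^2}{b+1},\qquad s=\sqrt{(1-\lambda)M(M+1)}.$$

Since $s<M+1$, we may take $b=\lfloor s\rfloor$, which gives $E[u^*]\le2s\le M\sqrt{8(1-\lambda)}$. The reward bound follows from $R_i(u^*,0)=-cu^*$. ∎

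## 6. Discussion

We have proved the theorem of Stimpson and Goodrich under its original hypotheses, with an explicit learning rate that depends only on $M$ and $\epsilon$. The earlier proof asks how long the Nash action remains the only satisfactory one. Ours asks how far the aspiration moves past the Nash payoff in total.

This change removes the two crossing times, the externally derived estimate of their difference, the lemma that inverts that estimate, and the analysis of a run of draws beginning at a random time. The only probability computed in the proof of Theorem 5.1 is that of one draw in a fixed round. The early rounds, in which no action is satisfactory, need no separate analysis. Neither does the case $M=1$, in which the logarithm in the window estimate is not finite.

The argument relies on satisfaction being permanent, which holds because the opponents never change their actions. It does not address self-play, where one agent's search can disturb another agent that was satisfied.
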